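\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\theoremstyle{plain}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{An arbitrarily small probing signal replaces the matching condition in infinite-horizon optimal tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Infinite-horizon optimal tracking for nonlinear systems is usually analyzed under a matching condition on the desired trajectory, or under an assumed dissipativity property. This paper shows that neither is needed once a smooth random probing signal, known in advance and of arbitrarily small amplitude, is added to the reference. The cost is quadratic and undiscounted. The system is control-affine, satisfies a growth condition, and is controllable with controllable linearizations. For every bounded continuous desired trajectory there is, almost surely, exactly one optimal steady state, and an associated value function yields the optimal feedback. If the desired trajectory is generated by an exosystem with an invariant probability measure, then, for almost every exosystem state and probing signal, optimal trajectories converge exponentially to the steady state and normalized value iteration converges exponentially from any initial critic. In that setting, a model-based learning controller converges exponentially at the sampling instants and has bounded regret, provided its model and grid errors decay exponentially. The law of the probing signal depends on neither the system nor the desired trajectory.
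\end{abstract}

\section{Introduction}

Reinforcement learning (RL) methods for infinite-horizon tracking approximate a value function and then use it as a Lyapunov function. In \cite{source,dinh}, the construction starts from a steady-state controller that reproduces the desired trajectory exactly. Such a controller exists only under a matching condition, and for a system with fewer inputs than states most references violate that condition. The total cost is then typically infinite, and there is no evident trajectory about which stability could even be stated. Discounting makes the cost finite (cf. \cite{modares}), but, as observed in \cite[Remark 1]{source}, the usual Lyapunov argument is lost.

For linear systems the difficulty is resolved in \cite{artstein,leizarowitz}: a best feasible trajectory takes the place of the reference, and optimal trajectories approach it. For nonlinear systems, results such as \cite{koehler,long,gruene} obtain conclusions of this kind by assuming strict dissipativity, or a related uniqueness property, of the unknown best trajectory (cf. the survey \cite{trelat}). Such assumptions are hard to check, and they can fail robustly for simple systems (Remark \ref{rem:example}). Baire-generic turnpike and uniqueness theorems are available in \cite{zaslavski,mane,random}. These results perturb the integrand within a large function space, and do not prescribe a perturbation that a designer could apply.

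In this paper, the perturbation is an explicit probing signal added to the reference. Probing signals are common in RL, where they provide excitation and are usually left out of the stability analysis (cf. \cite{source}). Here the probing signal is the cause of stability. It is drawn once, before the system is run, so the control problem remains deterministic. Any positive amplitude suffices.

The closest earlier work concerns the randomly forced Burgers equation. Uniqueness of the global minimizer of a random Lagrangian system is proved in \cite{ekms,ik}, its hyperbolicity in \cite{ekms,bk,kz}, and exponential convergence of solutions in \cite{ikz}. The overall plan used here comes from those papers: find time intervals that squeeze all minimizers together, and then show that the sum of the forward and backward value functions has a nondegenerate minimum. Those results treat mechanical Lagrangians, that is, fully actuated systems on compact manifolds, in which the random potential is the only source of time dependence. In tracking, the system has a drift and may be underactuated, only the reference can be perturbed, and a small smooth perturbation must compete with an arbitrary desired trajectory. These features are handled by a small pattern that isolates one trajectory, a transversality argument based on controllability of the linearization, and a dissipation inequality that holds at a positive fraction of times.

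Under the growth and controllability conditions in Assumptions \ref{as:growth} and \ref{as:ctrl}, the contributions of this work are: 1) almost sure uniqueness of the optimal steady state, with an optimal feedback, for every bounded continuous desired trajectory (Theorem \ref{thm:steady}); 2) exponential convergence of optimal trajectories and of value iteration, and mean-square robustness to suboptimal control, for almost all references generated by a measure-preserving exosystem and almost all probing signals (Theorem \ref{thm:stab}); 3) for the same references, convergence of a model-based learning controller, given sufficiently accurate models, with no rank condition on the extrapolation points (Theorem \ref{thm:learn}).

\section{Problem formulation and minimizers}

The system is $\dot x=f(x)+g(x)u$, with $x\in\R^n$, $u\in\R^m$, and $f,g$ of class $C^2$. A \emph{pair} is a solution $(x,u)$ with locally square integrable $u$. It is \emph{$\rho$-bounded} if $|x|+|u|\le\rho$. The closed ball of radius $\rho$ about the origin is denoted by $B_\rho$.

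The desired trajectory $x_d:\R\to\R^n$ and a feedforward signal $v:\R\to\R^m$ are continuous and bounded by a constant $b$. The signal $v$ is arbitrary; it may be zero, or an estimate of the steady-state control used in \cite{source}. The reference is
\[
r=x_d+\varepsilon d,\qquad 0<\varepsilon\le1,
\]
where $d$ is the continuous probing signal of Section \ref{sec:probe}, with $|d|\le1$. For symmetric positive definite $Q$ and $R$, the cost is
\[
J_{s,t}(x,u)=\int_s^t\ell\,d\tau,\qquad \ell=(x-r)^TQ(x-r)+(u-v)^TR(u-v).
\]
Let $c_{s,t}(y,z)$ be the infimum of $J_{s,t}$ over pairs with $x(s)=y$ and $x(t)=z$, and let $c_i=c_{i,i+1}$.

A pair is a \emph{$\sigma$-minimizer} on an interval if $J_{s,t}\le c_{s,t}(x(s),x(t))+\sigma$ for all $s<t$ in the interval. On a compact interval it suffices to check this for the whole interval. A \emph{minimizer} is a $0$-minimizer. A bounded minimizer on $[s,\infty)$ is an \emph{optimal trajectory}, and a bounded minimizer on $\R$ is an \emph{optimal steady state}.

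\begin{assumption}\label{as:growth}
There is a radially unbounded $C^1$ function $E\ge0$ such that $\nabla E(x)\cdot(f(x)+g(x)u)\le 1+|x|^2+|u|^2$ for all $x,u$.
\end{assumption}

\begin{assumption}\label{as:ctrl}
Every state can be steered to every other state in unit time by a bounded control. The linearization along every pair is controllable on every interval of positive length.
\end{assumption}

Neither assumption involves the desired trajectory. Assumption \ref{as:growth} holds, with $E$ a multiple of $\log(1+|x|^2)$, if $x^Tf(x)$ has a quartic upper bound and $g$ grows at most quadratically. Assumption \ref{as:ctrl} holds, for example, for smooth globally feedback linearizable systems.

The optimality conditions involve a costate $p$:
\begin{equation}\label{eq:ham}
u=v-\tfrac12R^{-1}g(x)^Tp,\qquad \dot x=f(x)+g(x)u,\qquad \dot p=-2Q(x-r)-A^Tp,
\end{equation}
where $A=\partial_x(f+gu)$. This is a Hamiltonian system in $(x,p)$ whose vector field is $C^1$ in $(x,p)$. Unless otherwise stated, $C$ denotes constants that depend only on $f,g,Q,R,b$ and the radii under consideration.

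The following estimates are of a standard type (cf. \cite{zaslavski,cr}). They hold for every continuous reference bounded by $b+1$.

\begin{lem}\label{lem:basic}
Let $t-s\ge1$ and $y,z,y',z'\in B_\rho$.
\begin{enumerate}
\item[(a)] The infimum $c_{s,t}(y,z)$ is attained. Every minimizer has a unique costate satisfying \eqref{eq:ham}, and $|x|+|u|+|p|\le C$.
\item[(b)] The function $c_{s,t}$ is $C$-Lipschitz on $B_\rho\times B_\rho$, and
\[
c_{s,t}(y',z')\le c_{s,t}(y,z)+p(s)\cdot(y'-y)-p(t)\cdot(z'-z)+C\left(|y'-y|^2+|z'-z|^2\right).
\]
\item[(c)] An optimal trajectory $(x,u)$ with $x(s)\in B_\rho$ is $C$-bounded, and $J_{s,t}(x,u)\le J_{s,t}(x',u')+C$ for every pair with $x'(s)\in B_\rho$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
Consider pairs on an interval of length between $1$ and $2$, with a given bound on $\sup|x|$ and $\|u\|_{L^2}$. Such pairs are compact under uniform convergence of $x$ and weak convergence of $u$, and the transition matrices of the linearizations converge uniformly. Hence their controllability Gramians are uniformly positive definite. Add to $u$ the $n$-parameter family of minimum-energy controls of the linearization. The implicit function theorem then embeds the pair in a \emph{local family} of pairs, indexed by endpoints in a neighborhood of uniform size. The cost of this family is a $C^2$ function of the endpoints, with uniformly bounded first and second derivatives.

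By Assumption \ref{as:ctrl}, local families, and compactness, any two points of $B_\rho$ can be joined in unit time by a $C$-bounded pair. Fix a unit-time loop through the origin, and let $M_0$ bound $\ell$ along it. Enlarge $\rho$ so that $\ell\ge M_0+1$ outside $B_\rho$. Spending all but at most two units of time on the loop gives
\begin{equation}\label{eq:loop}
c_{s,t}(y,z)\le M_0(t-s)+C.
\end{equation}
By Assumption \ref{as:growth}, a minimizing sequence has bounded states, and its controls are bounded in $L^2$. A weak limit is a minimizer.

Suppose that a minimizer is in $B_\rho$ at a time $s'\le t-1$, and let $t'$ be the first time in $[s'+1,t]$ at which it is in $B_\rho$. Then
\[
(M_0+1)(t'-s'-1)\le J_{s',t'}\le M_0(t'-s')+C.
\]
Thus $t'-s'$ and $J_{s',t'}$ are bounded. Iterate from $s'=s$, and attach a final piece shorter than one to the preceding piece. Assumption \ref{as:growth} now bounds $x$, and $u$ is bounded in $L^2$ on unit intervals.

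The endpoint map is a submersion, so the Lagrange multiplier rule gives \eqref{eq:ham}. The costate is unique by controllability. The first variation formula identifies the gradient of the cost of a local family on $[s',t']$ with $(p(s'),-p(t'))$. This bounds $p$, and hence $u$, and proves (a). Local families at the two ends of $[s,t]$ give the inequality in (b) for nearby points. The Lipschitz bound follows, and then the inequality holds on the whole ball with a larger $C$.

By \eqref{eq:loop}, applied on a larger ball, an optimal trajectory returns to $B_\rho$ at arbitrarily large times. So it is $C$-bounded by (a). Let $t'$ be the last time in $[s,t]$ at which $x'\in B_\rho$. Then $J_{s,t'}(x,u)\le J_{s,t'}(x',u')+C$ by (b), and
\[
J_{t',t}(x,u)\le M_0(t-t')+C\le J_{t',t}(x',u')+C.
\]
This proves (c).
\end{IEEEproof}

By Lemma \ref{lem:basic}, minimizers with bounded endpoints have subsequences that converge locally uniformly, together with their costates, to minimizers. Hence optimal trajectories exist from every initial state, and optimal steady states exist. Fix an optimal steady state $(\bar x,\bar u)$, with costate $\bar p$ and cost $\bar J$, as a limit of minimizers joining the origin at time $-T$ to the origin at time $T$. It is $\rho_0$-bounded, where $\rho_0$ does not depend on $\varepsilon$ or $d$.

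A function $\psi$ is \emph{$C$-semiconcave} if $\psi(y)-C|y|^2$ is concave. Its supergradients at $y$ are the vectors $q$ with $\psi(y')\le\psi(y)+q\cdot(y'-y)+C|y'-y|^2$. If $\psi$ is nonnegative, $C$-Lipschitz, and $C$-semiconcave on $B_{\rho+1}$, then the choice $y'=y-q/(2C)$ gives
\begin{equation}\label{eq:descent}
|q|^2\le4C\psi(y),\qquad y\in B_\rho.
\end{equation}

\begin{rem}\label{rem:example}
Without probing, the optimal steady state need not be unique. Take $r=0$, $v=0$, and
\[
\dot x_1=x_2,\qquad \dot x_2=-x_1+10(1-|x|^2)+u,\qquad \ell=x_1^2+\tfrac12x_2^2+u^2.
\]
Both assumptions hold. The unit circle is an orbit with $u=0$ and average cost $3/4$. At an equilibrium, either $x_1^2\ge0.8$ or $|u|\ge1$, so $\ell\ge0.8$. A unique optimal steady state would be invariant under time shifts, and hence an equilibrium, which contradicts Lemma \ref{lem:basic}(c). The same argument applies to every sufficiently small constant reference.
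\end{rem}

\section{Probing signal}\label{sec:probe}

Select linearly independent smooth functions $\varphi_i:\R\to\R^n$, $i\ge1$, supported in $(0,1)$, whose span is dense in $L^2(0,1;\R^n)$. Scale them so that $\sum_i\sup|\varphi_i|\le1$ and so that the corresponding sum is finite for each derivative. The probing signal is
\[
d(t)=\sum_{k\in\mathbb Z}\sum_{i\ge1}\xi_{k,i}\,\varphi_i(t-k),
\]
where the $\xi_{k,i}$ are independent and uniform on $[-1,1]$. It is smooth, with bounded derivatives of all orders. Write $\xi_k=(\xi_{k,i})_{i\ge1}$.

An interval with integer endpoints is \emph{$(\rho,\delta)$-narrow} if any two $\rho$-bounded $1$-minimizers on it are within distance $\delta$ of each other at some integer time. An interval that contains a narrow interval is narrow.

\begin{lem}\label{lem:narrow}
Almost surely, the following hold for all $\rho,\delta>0$.
\begin{enumerate}
\item[(a)] For some $K$, the interval $[k,k+\lceil K\log(2+|k|)\rceil]$ is $(\rho,\delta)$-narrow for every integer $k$.
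\item[(b)] The upper density of the $k\ge0$ for which $[k-N,k]$ is not $(\rho,\delta)$-narrow tends to zero as $N\to\infty$.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
It suffices to find $N$ and $\beta>0$ such that each interval $[k,k+N]$ is narrow on an event of probability at least $\beta$ that is determined by $\xi_k,\dots,\xi_{k+N-1}$. Such events are independent for nonoverlapping intervals. Thus (a) follows from the Borel--Cantelli lemma and (b) from the strong law of large numbers.

Let $\mathcal X$ be the set of $\rho$-bounded pairs on $[k,k+N]$, and let $\langle x,y\rangle=N^{-1}\int_k^{k+N}x^TQy\,dt$. Up to a term independent of the pair,
\[
N^{-1}J_{k,k+N}=\mathcal A(x,u)-2\varepsilon\langle d,x\rangle,
\]
where $\mathcal A$ does not depend on $d$. Let $\Pi$ be the orthogonal projection onto the span of the functions $\varphi_i(\cdot-j)$ with $i\le i_0$ and $k\le j<k+N$.

Fix $\eta\in(0,1)$. The trajectories in $\mathcal X$ are uniformly bounded and Lipschitz, so their restrictions to unit intervals are precompact in $L^2$. Hence $i_0$ can be chosen so that $\|x-\Pi x\|\le\eta$ on $\mathcal X$. Then choose $\theta\in(0,1)$ so that all coefficients of $\theta\varepsilon^{-1}\Pi x$ lie in $[-1,1]$ for all pairs in $\mathcal X$. Neither choice depends on $k$ or $N$.

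Let $(x^*,u^*)$ minimize $\mathcal A-\theta\|\Pi x\|^2$ over $\mathcal X$, and set $d^*=\theta\varepsilon^{-1}\Pi x^*$. (Similar devices appear in nearest-point problems, cf. \cite{edelstein}.) Completing the square gives, on $\mathcal X$,
\begin{equation}\label{eq:expose}
\mathcal A(x,u)-2\varepsilon\langle d^*,x\rangle\ge\mathcal A(x^*,u^*)-2\varepsilon\langle d^*,x^*\rangle+\theta\|\Pi(x-x^*)\|^2.
\end{equation}

Take $N\ge1/(\theta\eta^2)$, and suppose that $|d-d^*|\le\theta\eta^2$ on $[k,k+N]$. By Lemma \ref{lem:basic}(b), the cost of a $1$-minimizer in $\mathcal X$ exceeds that of $(x^*,u^*)$ by at most $C$. So \eqref{eq:expose} gives
\[
\theta\|\Pi(x-x^*)\|^2\le C/N+C\theta\eta^2,
\]
and therefore $\|x-x^*\|\le C\eta$. Two such trajectories satisfy $\int_j^{j+1}|x-x'|^2dt\le C\eta^2$ for some integer $j$. Since they are Lipschitz, $|x(j)-x'(j)|\le C\eta^{2/3}$, which is at most $\delta$ for small $\eta$.

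Finally, choose $i_1\ge i_0$ with $\sum_{i>i_1}\sup|\varphi_i|\le\theta\eta^2/2$. The bound on $d-d^*$ holds whenever the first $i_1$ coefficients on each unit interval are within $\theta\eta^2/2$ of those of $d^*$. This event has probability at least $(\theta\eta^2/4)^{i_1N}$.
\end{IEEEproof}

\section{Value function}

The forward and backward value functions are measured relative to the steady state:
\[
V^+(y,s)=\lim_{T\to\infty}\left[c_{s,T}(y,\bar x(T))-\bar J_{0,T}\right],\qquad
V^-(y,s)=\lim_{T\to\infty}\left[c_{-T,s}(\bar x(-T),y)-\bar J_{-T,0}\right].
\]
Both expressions are nonincreasing in $T$, and they are bounded below by Lemma \ref{lem:basic}(b). The limits are $C$-Lipschitz and $C$-semiconcave in $y$ on each ball, and
\begin{equation}\label{eq:sub}
V^+(y,s)\le c_{s,t}(y,z)+V^+(z,t),\qquad V^-(z,t)\le V^-(y,s)+c_{s,t}(y,z).
\end{equation}
The candidate Lyapunov function is
\[
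L=V^++V^-.
\]
It is the nonlinear analogue of the gap between the extremal Riccati solutions in \cite{willems}. Since $\bar x$ is a minimizer, $L\ge0$ and $L(\bar x(t),t)=0$.

\begin{lem}\label{lem:value}
Suppose that, for all $\rho$ and $\delta$, narrow intervals occur arbitrarily far in both time directions.
\begin{enumerate}
\item[(a)] As $T\to\infty$, $c_{s,T}(y,z)-c_{s,T}(y',z)\to V^+(y,s)-V^+(y',s)$, uniformly for $y,y',z$ in bounded sets. In particular, this difference depends only on $r$ and $v$ on $[s,\infty)$.
\item[(b)] Every optimal trajectory on $[s,\infty)$ satisfies $V^+(x(s),s)=J_{s,t}(x,u)+V^+(x(t),t)$ for $t\ge s$, and $p(t)$ is a supergradient of $V^+(\cdot,t)$ at $x(t)$.
\item[(c)] The time-reversed statements hold for $V^-$, with supergradient $-p(t)$.
\item[(d)] Some optimal steady state passes through $y$ at time $t$ if and only if $L(y,t)=0$.
\end{enumerate}
\end{lem}

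\begin{IEEEproof}
For large $T$ and $T'\ge T$, a minimizer from $(y,s)$ to $(z,T)$ and a minimizer from $(y',s)$ to $(\bar x(T'),T')$ are within $\delta$ of each other at some time in $[s+1,T-1]$. Exchanging their tails and using Lemma \ref{lem:basic}(b) gives
\begin{equation}\label{eq:swap}
c_{s,T'}(y,\bar x(T'))+c_{s,T}(y',z)\le c_{s,T}(y,z)+c_{s,T'}(y',\bar x(T'))+C\delta.
\end{equation}
Let $T'\to\infty$, and interchange $y$ and $y'$, to obtain (a).

An optimal trajectory is within $\delta$ of $\bar x$ at arbitrarily large times $j$. At such times,
\[
c_{s,j}(x(s),\bar x(j))=J_{s,t}(x,u)+c_{t,j}(x(t),\bar x(j))+O(\delta).
\]
This proves the identity in (b). The supergradient property follows from \eqref{eq:sub} and Lemma \ref{lem:basic}(b). The proof of (c) is the same.

By (b) and (c), $L$ is constant along an optimal steady state. The constant is zero, because the steady state comes arbitrarily close to $\bar x$. Conversely, if $L(y,t)=0$, join bounded backward and forward minimizers at $(y,t)$. For $s<t<s'$, the cost of the resulting pair on $[s,s']$ is $-V^-(x(s),s)-V^+(x(s'),s')$. By \eqref{eq:sub} and $L\ge0$, this is at most $c_{s,s'}(x(s),x(s'))$.
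\end{IEEEproof}

\section{Steady-state controller}

Two classical facts are used. First, by Alexandrov's theorem, a locally semiconcave function $\psi$ is \emph{twice differentiable} at almost every $y$ in the following sense \cite[Theorems 13.2 and 13.51]{rw}. It has a second-order expansion at $y$, and its supergradients at $y'$ equal
\[
\nabla\psi(y)+\nabla^2\psi(y)(y'-y)+o(|y'-y|).
\]
Second, by the area formula \cite[Chapter 3]{eg}, a locally Lipschitz map from a subset of $\R^{2n}$ to $\R^{2n}$ sends null sets to null sets. It also sends to a null set the set of points at which it has a singular derivative relative to its domain.

The differences of $V^\pm$ are limits of functions that are continuous in the data, by Lemma \ref{lem:value}. This gives measurability of the events below.

\begin{thm}\label{thm:steady}
Let Assumptions \ref{as:growth} and \ref{as:ctrl} hold, let $x_d$ and $v$ be continuous and bounded, and let $0<\varepsilon\le1$. Almost surely, the following hold.
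\begin{enumerate}
\item The optimal steady state is unique. For every integer $k$, the functions $V^\pm(\cdot,k)$ are twice differentiable at $\bar x(k)$, and $\nabla^2L(\bar x(k),k)$ is positive definite.
\item For each $s$ and almost every $y$, the optimal trajectory from $(y,s)$ is unique. Every optimal trajectory on $[s,\infty)$ satisfies
\[
u(t)=v(t)-\tfrac12R^{-1}g(x(t))^T\nabla V^+(x(t),t),\qquad t>s.
\]
\item On every horizon $[0,T]$, an optimal trajectory from $y\in B_\rho$ costs at most $C$ more than the best control from $y$. If all costs are measured against $x_d$ instead of $r$, the excess is at most $C(1+\varepsilon T)$.
\end{enumerate}
Moreover, each $\bar x(k)$ has an absolutely continuous law.
\end{thm}

\begin{IEEEproof}
Condition on all $\xi_k$ with $k\ne0$. The hypothesis of Lemma \ref{lem:value} almost surely holds for all values of $\xi_0$. The functions
\[
U^-(y)=V^-(y,0)-V^-(0,0),\qquad U^+(z)=V^+(z,1)-V^+(0,1)
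\]
do not depend on $\xi_0$.

\emph{Step 1: uniqueness.} By Lemma \ref{lem:value}, every optimal steady state minimizes
\[
U^-(x(0))+J_{0,1}(x,u)+U^+(x(1))
\]
among pairs on $[0,1]$. Up to a term independent of the pair, this functional is affine in $\xi_{0,i}$, with slope $-2\varepsilon\int_0^1\varphi_i^TQx\,dt$. Its minimum is therefore concave in $\xi_{0,i}$, and differentiable almost everywhere. At a point of differentiability all minimizing pairs have the same slope (cf. \cite{mane}). Almost surely this holds for all $i$, so $x$ is determined on $[0,1]$. Then $gu$ is determined, and so is $u$, by the first equation in \eqref{eq:ham}. The same argument applies to every unit interval.

\emph{Step 2: the probing signal moves the state and costate in all directions.} Let $\Phi$ be the flow map of \eqref{eq:ham} from time $0$ to time $1$. The claim is that, along any solution, the vectors $\partial\Phi/\partial\xi_{0,i}$ span $\R^{2n}$.

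Let $(y,q)$ solve the homogeneous linearization of \eqref{eq:ham}, and let $(\delta x,\delta p)$ be the variation with respect to $\xi_{0,i}$, which vanishes at time $0$. Since the system is Hamiltonian,
\[
y(1)\cdot\delta p(1)-q(1)\cdot\delta x(1)=2\varepsilon\int_0^1y^TQ\varphi_i\,dt.
\]
If the left side vanishes for all $i$, then $y\equiv0$. The linearized state equation then gives $gR^{-1}g^Tq=0$, so $g^Tq=0$ and the variation of the control is zero. The linearized costate equation reduces to $\dot q=-A^Tq$. Controllability of the linearization gives $q=0$, which proves the claim.

Consequently, along the steady state, $\partial_\zeta\Phi$ is invertible for some vector $\zeta$ consisting of $2n$ of the coefficients $\xi_{0,i}$. There are countably many choices of $\zeta$. By Fubini's theorem, it suffices to fix one choice and all remaining coefficients, and to consider the values of $\zeta$ for which this invertibility holds. The set of $(\omega,\zeta)$ at which $\partial_\zeta\Phi_\zeta(\omega)$ is invertible is covered by countably many open sets on which $\omega'=\Phi_\zeta(\omega)$ is equivalent to $\zeta=Z(\omega,\omega')$, with $Z$ of class $C^1$. Fix one such set.

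\emph{Step 3: transversality.} Let $S^-$ and $S^+$ be the sets of values of $\bar x(0)$ and $\bar x(1)$ as $\zeta$ varies. Since $L\ge0$ vanishes at $z=\bar x(1)$, semiconcavity of $V^+$ and $V^-$ gives
\[
|U^+(z')-U^+(z)-\bar p(1)\cdot(z'-z)|\le C|z'-z|^2,\qquad z'\in B_{3\rho_0}.
\]
Thus $\nabla U^+(z)=\bar p(1)$. Compare these expansions about two points $z,z''\in S^+$, evaluating them at $z$ and at points at distance $|z-z''|$ from $z$. This shows that $\nabla U^+$ is Lipschitz on $S^+$ (cf. the graph theorem in \cite{mather}). Likewise, $\nabla U^-(\bar x(0))=-\bar p(0)$, and $\nabla U^-$ is Lipschitz on $S^-$. Therefore
\[
\zeta=\Theta(\bar x(0),\bar x(1)),\qquad \Theta(y,z)=Z\big((y,-\nabla U^-(y)),(z,\nabla U^+(z))\big),
\]
where $\Theta$ is a locally Lipschitz map from a subset of $\R^{2n}$ to $\R^{2n}$.

Since $\Theta$ preserves null sets, $(\bar x(0),\bar x(1))$ almost surely avoids any prescribed null set. This proves absolute continuity. It also shows that, almost surely, $U^-$ is twice differentiable at $\bar x(0)$ and $U^+$ is twice differentiable at $\bar x(1)$. At such a point the derivative of $\Theta$ is
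\[
(h^-,h^+)\mapsto(\partial_\zeta\Phi)^{-1}\left[(h^+,\nabla^2U^+h^+)-\partial_\omega\Phi\,(h^-,-\nabla^2U^-h^-)\right].
\]
It is invertible for almost every $\zeta$. Hence, almost surely,
\begin{equation}\label{eq:transv}
\partial_\omega\Phi\left(\operatorname{graph}(-\nabla^2U^-)\right)\cap\operatorname{graph}(\nabla^2U^+)=\{0\}.
\end{equation}

\emph{Step 4: nondegeneracy.} Step 3, applied to every unit interval, shows that both $V^\pm(\cdot,k)$ are twice differentiable at $\bar x(k)$ for all $k$. The matrix $\nabla^2L(\bar x(1),1)$ is positive semidefinite. Suppose that it annihilates some $h\ne0$.

Let $(x_\tau,p_\tau)$ be a bounded minimizer on $(-\infty,1]$, with its costate, that ends at $\bar x(1)+\tau h$. By Lemma \ref{lem:value}(c),
\[
p_\tau(1)=\bar p(1)-\tau\nabla^2V^-(\bar x(1),1)h+o(\tau)=\bar p(1)+\tau\nabla^2U^+h+o(\tau).
\]
Thus $(x_\tau(0),p_\tau(0))$ has derivative $(\partial_\omega\Phi)^{-1}(h,\nabla^2U^+h)$ at $\tau=0$. Since $-p_\tau(0)$ is a supergradient of $U^-$ at $x_\tau(0)$, this derivative lies in the graph of $-\nabla^2U^-$. That contradicts \eqref{eq:transv}. The same argument applies at every integer time, and part 1 is proved.

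\emph{Step 5: feedback and cost.} If $V^+(\cdot,s)$ is differentiable at $y$, which holds for almost every $y$, then $p(s)=\nabla V^+(y,s)$, and \eqref{eq:ham} determines the optimal trajectory. For $t>s$, controllability of the linearization on $[s,t]$ gives a family of pairs from $x(s)$ to the points $z$ near $x(t)$, with differentiable cost $j(z)$. By \eqref{eq:sub} and Lemma \ref{lem:value}(b),
\[
V^+(z,t)\ge V^+(x(s),s)-j(z),
\]
with equality at $z=x(t)$. A semiconcave function that is touched from below by a differentiable function is differentiable at that point. Its gradient is $p(t)$, which proves part 2.

The first assertion of part 3 is Lemma \ref{lem:basic}(c). For the second, compare with an optimal trajectory for the reference $x_d$. Both trajectories are $C$-bounded, so changing the reference changes their costs by at most $C\varepsilon T$. Lemma \ref{lem:basic}(c), applied to each reference, completes the proof.
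\end{IEEEproof}

\section{Stability analysis}

The rate of convergence is obtained for desired trajectories generated by an autonomous system.

\begin{assumption}\label{as:exo}
The signals $x_d(t)$ and $v(t)$ are continuous functions of $w_t$, where $w\mapsto w_t$ is a continuous flow on a compact metric space. A Borel probability measure $P$ is invariant under $w\mapsto w_1$.
\end{assumption}

Such a measure always exists. Constant, periodic, quasi-periodic, and chaotic references are included. The phrase \emph{almost all data} means $P$-almost every $w$ and almost every probing signal.

For fixed $\rho$ and $a\in(0,1)$, call an integer $k$ \emph{regular} if the following hold, with $e=y-\bar x(k)$:
\begin{enumerate}
\item[(R1)] $L(y,k)\ge a|e|^2$ for all $y\in B_\rho$.
\item[(R2)] If $|e|\le a$ and $q^\pm$ are supergradients of $V^\pm(\cdot,k)$ at $y$, then $|q^++q^-|\ge a|e|$ and $|q^+-\bar p(k)|\le|e|/a$.
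\end{enumerate}
By Theorem \ref{thm:steady} and Lemma \ref{lem:value}(d), time $0$ is almost surely regular for all sufficiently small $a$. The unit time shift preserves the joint law of $w$ and $\xi$. By Birkhoff's theorem, the nonnegative regular times have a density $\mathcal D(a)$. By monotone convergence, $\mathcal D(a)\to1$ as $a\to0$, for almost all data.

\begin{lem}\label{lem:key}
For almost all data and every $\rho$, there are $\gamma,\sigma_0>0$ with the following property. Let $T$ be a sufficiently large integer, and let $y_T,\dots,y_{4T}\in B_\rho$ satisfy
\[
\sum_{i=T}^{4T-1}c_i(y_i,y_{i+1})\le c_{T,4T}(y_T,y_{4T})+\sigma,\qquad 0\le\sigma\le\sigma_0.
\]
Then every concatenation $(x,u)$ of unit-time minimizers through these points satisfies
\[
|x(t)-\bar x(t)|+|u(t)-\bar u(t)|\le e^{o(T)}\left(e^{-\gamma T}+\sqrt\sigma\right),\qquad 2T\le t\le3T.
\]
The threshold for $T$ and the term $o(T)$ do not depend on the points or on $\sigma$.
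\end{lem}

\begin{IEEEproof}
Choose $a$ with $\mathcal D(a)\ge1/2$, and take $\sigma_0\le1$. The pair $(x,u)$ is a $C$-bounded $\sigma$-minimizer. Let $e_i=y_i-\bar x(i)$, and define the nonnegative quantities
\begin{align*}
D_i^+&=c_i(y_i,y_{i+1})+V^+(y_{i+1},i+1)-V^+(y_i,i),\\
D_i^-&=c_i(y_i,y_{i+1})+V^-(y_i,i)-V^-(y_{i+1},i+1),\qquad D_i=D_i^++D_i^-.
\end{align*}

\emph{Upper bound.} For integers $T\le j<k\le4T$, let
\[
X=V^-(y_j,j)+J_{j,k}(x,u)+V^+(y_k,k).
\]
Expand $V^-$, $c_{j,k}$, and $V^+$ about the steady state, using semiconcavity. The constant and linear terms cancel, so $X\le C(|e_j|^2+|e_k|^2)+\sigma$. The sum of the $D_i$ telescopes to $2X-L(y_j,j)-L(y_k,k)$. Also, \eqref{eq:sub} gives $L(y_i,i)\le X$ for $j\le i\le k$. Hence
\begin{equation}\label{eq:upper}
\sum_{i=j}^{k-1}D_i+\max_{j\le i\le k}L(y_i,i)\le C\left(|e_j|^2+|e_k|^2\right)+3\sigma.
\end{equation}

By Lemma \ref{lem:narrow}(a), for any fixed $\delta$ there are integers $j_0=T+O(\log T)$ and $k_0=4T-O(\log T)$ in $[T,4T]$ with $|e_{j_0}|,|e_{k_0}|\le\delta$. Choose $\delta$ and $\sigma_0$ so that the right side of \eqref{eq:upper}, for $j=j_0$ and $k=k_0$, is at most $a^3$. By (R1), $|e_k|\le a$ at every regular $k\in[j_0,k_0]$.

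\emph{Dissipation.} For $T<k<4T$, let $p_k^-$ and $p_k^+$ be the costates at time $k$ of the pieces on $[k-1,k]$ and $[k,k+1]$. Let $q^\pm$ be supergradients of $V^\pm(\cdot,k)$ at $y_k$. Apply \eqref{eq:descent}, in the variable $y_k$, to the three nonnegative functions $D_{k-1}^+$, $D_k^-$, and
\[
c_{k-1}(y_{k-1},y_k)+c_k(y_k,y_{k+1})-c_{k-1,k+1}(y_{k-1},y_{k+1}).
\]
The last function has value at most $\sigma$. The result is
\begin{equation}\label{eq:three}
|q^+-p_k^-|^2\le CD_{k-1},\qquad |q^-+p_k^+|^2\le CD_k,\qquad |p_k^+-p_k^-|^2\le C\sigma.
\end{equation}
Set $z_k=|e_k|+|p_k^+-\bar p(k)|$. In the rest of the proof, constants may also depend on $a$. At every regular $k\in(j_0,k_0)$, \eqref{eq:three} and (R2) give
\begin{equation}\label{eq:diss}
z_k^2\le C(D_{k-1}+D_k+\sigma).
\end{equation}

\emph{Iteration.} Let $k_1<\dots<k_N$ be the regular times in $(j_0,k_0)$, and let $Y_l$ be the sum of the $D_i$ over $k_l\le i<k_{N+1-l}$. For $2(l+2)\le N$, \eqref{eq:upper} and \eqref{eq:diss} yield
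\[
Y_{l+2}\le Y_{l+1}\le C\left(z_{k_{l+1}}^2+z_{k_{N-l}}^2\right)+3\sigma\le C'(Y_l-Y_{l+2}+\sigma).
\]
Thus $Y_{l+2}\le\theta(Y_l+\sigma)$, where $\theta=C'/(1+C')<1$. Since $Y_1\le C$, it follows that $Y_l\le C(\theta^{l/2}+\sigma)$.

For large $T$, each of the intervals $(j_0,3T/2)$ and $(7T/2,k_0)$ contains at least $T/5$ regular times. Hence \eqref{eq:diss} gives
\[
z_k^2\le C(\theta^{T/10}+\sigma)
\]
at every regular $k\in[3T/2,7T/2]$.

Gronwall's inequality for \eqref{eq:ham} and the last bound in \eqref{eq:three} give $z_{i+1}\le C(z_i+\sqrt\sigma)$. They also give $|x-\bar x|+|u-\bar u|\le Cz_i$ on $[i,i+1)$. The regular times have a positive density, so the gaps between them in $[T,4T]$ are $o(T)$. The lemma follows with $\gamma=-(\log\theta)/20$.
\end{IEEEproof}

\begin{thm}\label{thm:stab}
Let Assumptions \ref{as:growth}--\ref{as:exo} hold, and let $0<\varepsilon\le1$. For almost all data and every $\rho$, there are constants $K,\gamma>0$ and a nondecreasing function $\alpha$, with $\alpha(\eta)\to\alpha(0)=0$ as $\eta\downarrow0$, such that the following hold.
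\begin{enumerate}
\item Every $\rho$-bounded minimizer on $[0,T]$, $T\le\infty$, satisfies
\[
|x(t)-\bar x(t)|+|u(t)-\bar u(t)|\le Ke^{-\gamma t},\qquad 0\le t\le T/2.
\]
If $T=\infty$, the integral $\int_0^\infty[\ell(x,u,t)-\ell(\bar x,\bar u,t)]\,dt$ converges absolutely and equals $V^+(x(0),0)$.
\item For any bounded initial critic $\Psi:B_\rho\to\R$, let $V_T(y)=\inf_{z\in B_\rho}\{c_{0,T}(y,z)+\Psi(z)\}$. Then, for $T\ge1$ and $y\in B_\rho$,
\[
\left|V_T(y)-V_T(0)-V^+(y,0)+V^+(0,0)\right|\le Ke^{-\gamma T}.
\]
\item Every $\rho$-bounded pair on $[0,\infty)$, optimal or not, satisfies
\[
\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}|x(k)-\bar x(k)|^2\le\alpha\left(\limsup_{T\to\infty}\frac{J_{0,T}(x,u)-\bar J_{0,T}}T\right).
\]
\end{enumerate}
The quantities $K$, $\gamma$, and $\alpha$ may depend on the data, on $\rho$, and on $\varepsilon$.
\end{thm}

\begin{IEEEproof}
For part 1, apply Lemma \ref{lem:key} with $\sigma=0$ on the interval $[\lfloor t/2\rfloor,4\lfloor t/2\rfloor]$, reduce $\gamma$, and absorb small $t$ in $K$. Absolute convergence follows. By Lemma \ref{lem:value}(b) and $V^+(\bar x(t),t)=-\bar J_{0,t}$,
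\[
J_{0,t}(x,u)-\bar J_{0,t}=V^+(x(0),0)+O(|x(t)-\bar x(t)|),
\]
which identifies the integral.

For part 2, apply part 1 on a larger ball. The two minimizers used in \eqref{eq:swap} are then exponentially close at time $T/2$. So the convergence in Lemma \ref{lem:value}(a) is exponential, uniformly in $z\in B_\rho$. Adding $\Psi(z)$ and taking the infimum over $z$ preserves this bound.

For part 3, let $\eta$ be the argument of $\alpha$, let $e_k=x(k)-\bar x(k)$, and define
\[
\Delta_i=J_{i,i+1}(x,u)+V^+(x(i+1),i+1)-V^+(x(i),i)\ge0.
\]
Then $\sum_{i<T}\Delta_i=J_{0,T}(x,u)-\bar J_{0,T}+O(1)$; in particular, $\eta\ge0$. By \eqref{eq:sub},
\[
L(x(i+1),i+1)\le L(x(i),i)+\Delta_i.
\]

Let $S_k=\sum_{i=k-N}^{k-1}\Delta_i$. If $S_k\le1$, the pair is a $1$-minimizer on $[k-N,k]$. If this interval is also $(\rho+\rho_0,\delta)$-narrow, then $L(x(j),j)\le C\delta^2$ at some integer $j$ in it. If, in addition, $k$ is regular, then $a|e_k|^2\le C\delta^2+S_k$. If instead $S_k>1$, then $|e_k|^2\le CS_k$ by boundedness.

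Let $\mathcal E(\delta,N)$ be the upper density in Lemma \ref{lem:narrow}(b), for the radius $\rho+\rho_0$. Averaging over $k$ bounds the left side in part 3 by
\[
C\left(1-\mathcal D(a)+\mathcal E(\delta,N)+\frac{\delta^2+N\eta}{a}\right).
\]
Define $\alpha(\eta)$ as the infimum of this expression over rational $a,\delta\in(0,1)$ and integers $N\ge1$. Choosing first $a$, then $\delta$, and then $N$ shows that $\alpha$ has the stated properties.
\end{IEEEproof}

Part 1 restores the structure used in \cite{source}. The pair $(\bar x,\bar u)$ plays the role of the desired trajectory and its steady-state control, and $V^+$ is a finite total cost measured relative to that pair.

\section{Simulation of experience}

Suppose now that $g$ is known and $f$ is not. The controller works in epochs $[T,2T]$, where $T=T_0,2T_0,4T_0,\dots$ and $T_0$ is a positive integer. It does not need to know the steady state.

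Select $\rho\ge\rho_0+1$ with $x(T_0)\in B_\rho$. Let $\rho_1$ exceed by at least one the bound in Lemma \ref{lem:basic}(a) for endpoints in $B_{\rho+1}$. Let $M$ be at least the corresponding bound for endpoints in $B_{\rho_1+1}$. Fix accuracies $\eta_T\in(0,1/2]$. At time $T$, a locally Lipschitz model $\hat f_T$ is assumed to be available, with
\begin{equation}\label{eq:model}
\sup_{B_{M+2}}|\hat f_T-f|\le\lambda\eta_T.
\end{equation}
The constant $\lambda$ is small enough that, for $|u|\le M$, a model trajectory and a true trajectory with the same initial state differ by at most $\eta_T$ over a unit interval whenever one of them stays in $B_{M+1}$. Such a constant exists by Gronwall's inequality.

Let $\hat c_i(y,z)$ be the least model cost on $[i,i+1]$ among controls with $|u|\le M$ whose model trajectory starts at $y$, stays in $B_{M+1}$, and ends within $\eta_T$ of $z$. The extrapolation points form a finite $\eta_T$-net of $B_{\rho_1}$ that contains the origin. The critic is computed on these points by the backward recursion
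\begin{equation}\label{eq:critic}
\hat V_i(y)=\min_z\left\{\hat c_i(y,z)+\hat V_{i+1}(z)\right\},\qquad T\le i<4T,\qquad \hat V_{4T}=0.
\end{equation}
Here $z$ ranges over the net, with $z\in B_\rho$ when $i+1=2T$, and $z=0$ when $i+1=4T$. Starting at $y_T=x(T)$, the minimizing choices define a plan $y_{T+1},\dots,y_{4T}$. At each integer $i\in[T,2T)$, the controller measures $x(i)$ and applies a control that attains $\hat c_i(x(i),y_{i+1})$.

\begin{thm}\label{thm:learn}
Let Assumptions \ref{as:growth}--\ref{as:exo} and \eqref{eq:model} hold, and let $0<\varepsilon\le1$. The controller is well defined, and the state and the control remain bounded. For almost all data, with $\alpha$ as in Theorem \ref{thm:stab},
\[
\limsup_{N\to\infty}\frac1N\sum_{k=T_0}^{N}|x(k)-\bar x(k)|^2\le\alpha\Big(C\limsup_{T\to\infty}\eta_T\Big).
\]
If $\eta_T$ decays exponentially in $T$, then $|x(k)-\bar x(k)|$ decays exponentially in $k$. In that case, the cost on $[T_0,t]$ exceeds that of the best control for the true system by an amount that is bounded in $t$.
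\end{thm}

\begin{IEEEproof}
Let $y\in B_{\rho_1+1}$ and $z\in B_{\rho_1}$. The control of a true minimizer from $y$ to $z$ is feasible for $\hat c_i(y,z)$. Conversely, any feasible control takes the true system to within $2\eta_T$ of $z$, at a cost within $C\eta_T$ of its model cost. By Lemma \ref{lem:basic}(b),
\[
|\hat c_i(y,z)-c_i(y,z)|\le C\eta_T.
\]
It follows by induction that the controller is well defined, that $|x(i)-y_i|\le2\eta_T$ during the epoch, that $x(2T)\in B_{\rho+1}$, and that all signals are bounded.

A true minimizer from $y_T$ to $y_{2T}$ stays in $B_{\rho_1}$. Rounding it to the net gives a competitor for the first $T$ steps of the plan. Hence the closed-loop pair is a $CT\eta_T$-minimizer on $[T,2T]$. By Lemma \ref{lem:basic}(b),
\[
J_{T,t}\le\bar J_{T,t}+C(1+T\eta_T),\qquad T\le t\le2T.
\]
Summing over the epochs bounds the average excess cost by $C\limsup\eta_T$. Part 3 of Theorem \ref{thm:stab}, which is unaffected by the initial interval $[0,T_0]$, gives the mean-square bound.

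Suppose that $\eta_T$ decays exponentially. By Lemma \ref{lem:key}, for large $T$ a true minimizer from $(y_T,T)$ to $(0,4T)$ is within $1/2$ of $\bar x$ at time $2T$. Its rounding is therefore admissible in \eqref{eq:critic}. So the whole plan satisfies the hypothesis of Lemma \ref{lem:key} with $\sigma=CT\eta_T$. Consequently, $e_T=x(T)-\bar x(T)$ is exponentially small at the epoch times. For epoch times $T<T'$, Lemma \ref{lem:basic}(b) gives
\begin{align*}
J_{T,2T}&\le\bar J_{T,2T}+C(|e_T|+|e_{2T}|+T\eta_T),\\
c_{T,T'}(x(T),x(T'))&\ge\bar J_{T,T'}-C(|e_T|+|e_{T'}|).
\end{align*}
Summing the first inequality over the epochs shows that the closed-loop pair is a $\sigma_T$-minimizer on $[T,\infty)$, with $\sigma_T$ exponentially small in $T$. Lemma \ref{lem:key}, applied to the sampled states, now gives exponential convergence. The same sum bounds $J_{T_0,t}-\bar J_{T_0,t}$ above, and Lemma \ref{lem:basic}(c) completes the proof.
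\end{IEEEproof}

\begin{rem}
The concurrent learning identifier in \cite{source} converges exponentially when its basis and derivative data are exact and its history stack has full rank. It then supplies \eqref{eq:model}, with exponentially decaying $\eta_T$, for large $T_0$.

The steady state itself provides data of full rank. Let $\psi$ be a vector of linearly independent real-analytic regressors. Since $\bar x(0)$ has an absolutely continuous law, the mean of $\psi(\bar x(0))\psi(\bar x(0))^T$ is positive definite for each $w$. The shift on $\xi$ is mixing, so shift-invariant functions of the data depend only on $w$. By Birkhoff's theorem, the time average of $\psi(\bar x(k))\psi(\bar x(k))^T$ is positive definite for almost all data.
\end{rem}

\section{Conclusion}

For control-affine systems that satisfy the stated growth and controllability conditions, a known random perturbation of the reference, of any positive amplitude $\varepsilon\le1$, almost surely produces a unique optimal steady state. The average cost for the original tracking task increases by at most $C\varepsilon$. For almost all references generated by a measure-preserving exosystem, the steady state attracts optimal trajectories exponentially and can be approached by model-based learning. No matching condition, discount, or dissipativity assumption is used, and differentiability of the value function along optimal trajectories is proved instead of assumed.

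Several limitations remain. The proof gives no explicit lower bound on the rate $\gamma$ in terms of $\varepsilon$, and the exponential estimate is not established for every bounded reference. The reference must be known in advance, and input constraints are not treated. The learning result assumes accurate models and uses a grid, so it proves convergence but not computational efficiency. Quantifying the trade-off between probing amplitude and convergence rate is the natural next question.

\end{document}
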